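# Near-Optimal Distribution-Free Safety Margins for Regime-Conditional Joint Chance-Constrained DC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, for a fixed network and up to logarithmic factors, the safety margin needed to certify a joint chance constraint in $K\le N^2$ weather regimes from $N$ independent observations. The certificate must cover all dispatch decisions at once and hold for every distribution on a compact support, outside a set of regimes of prescribed total probability. The order of the margin is

$$\min\Big\{\big(K^{1-1/q}/N\big)^{1/2},\ \big(K/N^2\big)^{1/(q+2)}\Big\},$$

where $q\ge2$ is set by the rank of the balancing policy. For bounded densities and balanced regimes, a data-driven margin attains this order plus the $L^2$ bias of a reference model. No valid method has smaller order when the regimes are equiprobable and an adjustable constraint of maximal rank binds where the density is bounded below. System-wide balancing has $q=2$ for any number of wind farms. The order is then $K^{1/4}/\sqrt N$, against $\sqrt{K/N}$ for regime-by-regime estimation.

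## 1 Introduction

Wind forecast errors affect reserves and line flows together. Chance-constrained optimal power flow (OPF) therefore limits the probability that operating constraints fail [2, 3]. Since the error distribution is unknown, distributionally robust models impose this limit over an ambiguity set built from data [4].

The errors also depend on the weather, which has led to contextual models [5, 6]. Wang, Liu, Chen and Yu [1] cluster meteorological features, attach a local ambiguity set to each cluster, and mix the clusters with softmax weights. They prove consistency for a fixed partition with frequency weights, and state that the contextual weights are outside their analysis. This leaves open how finely a dispatch may depend on the weather while its reliability can still be certified, and how large the safety margin must be.

Finite-sample guarantees in this area usually rest on observations near the target context. For example, Yang, Jiang and Lyu [7] certify the risk conditional on a neighborhood and transfer it to a point under a Lipschitz condition. With $K$ regimes, estimation inside each regime gives a margin of order $\sqrt{K/N}$, which does not vanish once $K\ge N$. Sharing data between regimes can give much better forecasts, but it introduces a bias of unknown size.

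The closest earlier result is due to Lee and Barber [8]. They show that distribution-free intervals for a single conditional mean, with $K$ covariate values and an accurate reference model, have optimal length $K^{1/4}/\sqrt N$. The threshold $K\approx N^2$ is theirs, and their result certifies one decision per regime if that decision is fixed before calibration. An ambiguity set must also cover every decision that the optimizer may select later, once loads and prices are known.

We determine the cost of this uniformity. As in [8], a small fraction of the regimes is excused. The network is fixed, and bounds are matched up to powers of $\log N$. The contributions are the following.

- We construct a margin that makes any independently fitted reference model valid for the exact joint chance constraint, for every distribution on the support. This includes the mixture of [1] with weights held constant on each regime.
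- We bound the margin for bounded densities and balanced regimes. Under system-wide balancing and with an accurate reference, certifying all decisions has the same polynomial order as certifying one.
- Under a nondegeneracy condition, we prove a matching lower bound for all methods. Richer balancing policies then have a polynomially larger margin, whose exponent changes at $K=N^{q/(q+1)}$.
- We derive the corresponding bounds for continuous contexts under a Lipschitz condition.

Several tools are classical. U-statistics are used to bound the error of a fitted model in [8, 9, 10]. The lower bound follows Ingster's mixture method [11], with ridge functions of the kind used in [12]. The exponent $1-1/q$ is the hyperplane crossing exponent of discrepancy theory [13]. The new ingredients are a decomposition of the joint safe set governed by the balancing rank, and a statistic that pools the regimes at coarse scales and treats them separately at fine scales.

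Section 2 states the upper bound and Section 3 the lower bounds. Section 4 constructs the margin, Section 5 gives the dispatch procedure, and Section 6 concludes. All proofs are in the appendices.

## 2 Fundamental margin theorem

Let $k\in\{1,\dots,K\}$ be the regime and $\omega\in\Xi$ the forecast error. Their joint law $P$ has regime probabilities $\pi_k$ and conditional laws $P_k$. We observe an i.i.d. calibration sample $(k_i,\omega_i)_{i=1}^N$ from $P$. A decision $x\in\mathcal X$ has a safe set $S(x)\subset\Xi$ and conditional risks

$$V_k(x):=P_k(\Xi\setminus S(x)).$$

A *certificate* is a family of functions $\hat V_k:\mathcal X\to\mathbb R$ computed from the sample, possibly with independent randomization. It is *$(\alpha,\beta)$-valid* if, for every $P$,

$$\Pr\Big[\sum_k\pi_k\mathbf 1\{V_k(x)>\hat V_k(x)\text{ for some }x\in\mathcal X\}\le\alpha\Big]\ge1-\beta. \tag{1}$$

Its conservativeness is measured by the *excess*

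$$\mathcal E:=\sum_k\pi_k\sup_{x\in\mathcal X}\big(\hat V_k(x)-V_k(x)\big)_+ . \tag{2}$$

We consider certificates for which these quantities are measurable. Ambiguity sets that contain the laws $P_k$ in the sense of (1) yield a valid certificate, namely their worst-case violation probabilities.

Throughout, $N\ge2$, $1\le K\le N^2$, and

$$\eta=\eta_q(K,N):=\min\left\{\Big(\frac{K^{1-1/q}}{N}\Big)^{1/2},\ \Big(\frac{K}{N^2}\Big)^{1/(q+2)}\right\}. \tag{3}$$

The two terms coincide for $q=2$. For $q>2$, the first attains the minimum exactly when $K^{q+1}\le N^q$.

**Theorem 1 (Distribution-free margin).** *Let $\alpha,\beta\in(0,1)$, and consider the following conditions.*

**C1.** *The set $\Xi\subset\mathbb R^n$ is compact with nonempty interior, and*

$$S(x)=\{\omega\in\Xi:\ a_m^\top\omega+c_m(x)^\top B\omega\le b_m(x),\ m=1,\dots,M\}. \tag{4}$$

*The vectors $a_m$ and the rank-$r$ matrix $B\in\mathbb R^{r\times n}$ are fixed. The functions $c_m$ are bounded and the $b_m$ are arbitrary. The matrix $B$ with the row $a_m^\top$ appended has rank $q_m\ge1$, and $q:=\max\{2,q_1,\dots,q_M\}$.*

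**C2.** *For some $\Lambda\ge1$ and all $k$, we have $\pi_k\le\Lambda/K$, and $P_k$ has a density $p_k\le\Lambda$.*

**C3.** *The reference laws are mixtures $Q_k=\sum_l\hat w_{kl}\hat G_l$ with fixed weights. Each $\hat G_l$ is either a fixed law $G_l$ with a density on $\Xi$, or the empirical law of at least $N/\Lambda$ i.i.d. draws from such a $G_l$. With $\bar p_k$ the density of $\sum_l\hat w_{kl}G_l$, set*

$$\mathrm{err}^2:=\sum_k\pi_k\|\bar p_k-p_k\|_{L^2}^2 .$$

*Let $Q_1,\dots,Q_K$ be laws on $\Xi$ that are independent of the calibration sample, and let $\hat\delta$ be the statistic (12).*

*(i) Under C1 alone, for every $P$, with probability at least $1-\beta$,*

$$\sum_k\pi_k\sup_x\big(V_k(x)-Q_k(\Xi\setminus S(x))\big)_+\le\hat\delta. \tag{5}$$

*Consequently, $\hat V_k(x):=Q_k(\Xi\setminus S(x))+\hat\delta/\alpha$ is $(\alpha,\beta)$-valid.*

*(ii) Under C1–C3, this certificate satisfies*

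$$\mathbb E\hat\delta+\mathbb E\mathcal E\le C(\log N)^M\big(\eta_q(K,N)+\mathrm{err}\big). \tag{6}$$

Here and below, $C$ and $c$ denote positive constants that depend only on the network data in C1 and the fixed parameters in the assumptions. They do not depend on $K$ or $N$, but they may depend exponentially on $M$.

The term $\mathrm{err}$ contains only the bias of the reference. The sampling noise of its scenarios is absorbed in $\eta$, without any smoothness condition. Appendix A contains the proof.

## 3 Optimality analysis

This section shows that the polynomial order in (6) cannot be improved, even by a method designed for one particular law $P^\circ$.

### 3.1 Nondegeneracy assumptions

**Assumption 1 (Adjustable binding constraint).** *There are an index $m$ with maximal $q_m$, an open ball $\mathcal U\subset\Xi$ with center $\omega^\circ$, and an open set $O\subset\mathbb R^{1+r}$ with the following properties.*

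- *Some $(b^\circ,c^\circ)\in O$ satisfies $a_m+B^\top c^\circ\ne0$ and $(a_m+B^\top c^\circ)^\top\omega^\circ=b^\circ$.*
- *Each $(b,c)\in O$ equals $(b_m(x),c_m(x))$ for some $x\in\mathcal X$ whose other constraints hold throughout $\mathcal U$.*

**Assumption 2 (Positive density).** *The conditional laws of $\omega$ under $P^\circ$ have densities of at least $1/\Lambda$ on $\mathcal U$.*

### 3.2 Lower bound for finitely many regimes

**Theorem 2 (Lower bound for all certificates).** *Suppose that C1 and Assumptions 1–2 hold, that the regimes are equiprobable under $P^\circ$, and that $\alpha,\beta\le1/2$. Then every $(\alpha,\beta)$-valid certificate satisfies*

$$\mathbb E_{P^\circ}\mathcal E\ge c\,\eta_q(K,N).$$

Appendix B contains the proof. If $P^\circ$ also satisfies C2, then Theorem 1 with $Q_k=P_k^\circ$ shows that the smallest expected excess at $P^\circ$ lies between $c\eta$ and $C(\log N)^M\eta$.

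**Remark 1.** Some regimes must be excused. With $\alpha=0$, the same hypotheses give $\mathbb E_{P^\circ}\mathcal E\ge c\min\{1,\sqrt{K/N}\}$, as shown at the end of Appendix B.

### 3.3 Continuous contexts

Now let the context be $z\in[0,1]^d$, with conditional risks $V_z(x)$. Let $\mathcal L(L_0)$ be the class of laws satisfying

$$|V_z(x)-V_{z'}(x)|\le L_0\|z-z'\|_\infty\qquad\text{for all }x,z,z'.$$

Define validity and excess as in (1)–(2), integrating over $z$ and requiring (1) only on $\mathcal L(L_0)$. Set

$$h_N:=\min\big\{N^{-1/(d+2-d/q)},\ N^{-2/(d+q+2)}\big\}.$$

Take as regimes the $K=\lfloor1/h_N\rfloor^d$ cubes of a regular grid, and let $k(z)$ be the cube containing $z$.

**Proposition 1 (Context-conditional margin).** *Assume C1, $L_0>0$ and $\alpha,\beta\in(0,1/2]$.*

*(i) With $\hat V_k$ from Theorem 1, the certificate $\hat V_{k(z)}+2L_0h_N$ is valid on $\mathcal L(L_0)$. For a law in this class whose grid regimes satisfy C2–C3, its expected excess is at most $C(\log N)^M(h_N+\mathrm{err})$.*

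*(ii) Suppose that Assumptions 1–2 hold, that $P^\circ\in\mathcal L(L_0/2)$, and that $z$ is uniform under $P^\circ$. Then every certificate valid on $\mathcal L(L_0)$ has $\mathbb E_{P^\circ}\mathcal E\ge c\,h_N$.*

Local estimation with bandwidth $h$ has error of order $h+(Nh^d)^{-1/2}$, which is at best $N^{-1/(d+2)}$. The order $h_N$ is polynomially smaller for every $q$, and equals $N^{-2/(d+4)}$ for $q=2$. Appendix C contains the proof.

## 4 Data-driven construction of the margin

### 4.1 Affine-control DC-OPF and its balancing rank

Suppose that the generators respond to $r$ signals $B\omega$, so that their output is $g-\Gamma B\omega$ with a bounded participation matrix $\Gamma$. A reserve limit of generator $i$ has the form (4) with $a_m=0$ and $c_m^\top=\pm\Gamma_{i,*}$. A limit on line $e$ has

$$a_m^\top=\pm M_{W,e,*},\qquad c_m^\top=\mp M_{G,e,*}\Gamma,$$

where $M_W$ and $M_G$ are the power transfer distribution factors of the wind farms and generators. The model of [1] is the case $B=\mathbf 1^\top$.

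| Balancing policy | $r$ | $q$ | $\eta$ at $K=N$ |
|---|---|---|---|
| System-wide imbalance | $1$ | $2$ | $N^{-1/4}$ |
| Several signals that do not determine all line flows | $r\ge2$ | $r+1$ | $N^{-1/(r+3)}$ |
| Full affine response, $n\ge2$ | $n$ | $n$ | $N^{-1/(n+2)}$ |

Assumption 1 describes a congested line whose limit forms a facet of the safe set. Its coefficients can be varied by shifting output and participation between two generators with different distribution factors on that line.

### 4.2 Multiscale decomposition of safe sets

Define

$$v:=\max\{K^{-1/q},(K/N^2)^{1/(q+2)}\},\qquad J:=\lceil\log_2(1/v)\rceil,\qquad L:=\lceil\log_2N\rceil. \tag{7}$$

Since $1/N\le v\le1$, we have $0\le J\le L$.

Call constraint $m$ of *reserve type* if $a_m^\top$ lies in the row space of $B$, and set $\Pi_m\omega:=B\omega$. Otherwise call it of *line type*, and set $\Pi_m\omega:=(B\omega,a_m^\top\omega)$. Each $\Pi_m$ maps onto $\mathbb R^{q_m}$. The constraint reads $\Pi_m\omega\in H_m(x)$, where $H_m(x)$ is a closed halfspace, the whole space, or empty.

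Fix a half-open box with integer vertices that contains $\Pi_m\Xi$. A *level-$j$ cube* is a half-open dyadic cube of side $2^{-j}$ in this box. Let $H_m^j(x)$ be the union of the level-$j$ cubes contained in $H_m(x)$, and set

$$S^j(x):=\Xi\cap\bigcap_m\Pi_m^{-1}H_m^j(x).$$

Call a cube *maximal* for $H_m(x)$ if it is contained in $H_m(x)$ and either has level zero or has a parent that is not so contained.

For $\mathbf j=(j_1,\dots,j_M)\in\mathcal J:=\{0,\dots,J\}^M$, let $\mathcal C_{\mathbf j}$ be the partition of $\Xi$ into the nonempty cells

$$\Xi\cap\bigcap_m\Pi_m^{-1}D_m,\qquad D_m\text{ a level-}j_m\text{ cube}.$$

These partitions do not depend on the decision. We say that $x$ *uses* a cell if each $D_m$ is maximal for $H_m(x)$. Let $\kappa_{\mathbf j}$ be the largest number of cells of $\mathcal C_{\mathbf j}$ used by one decision, and let $\nu_{\mathbf j}$ be the largest volume of a cell of $\mathcal C_{\mathbf j}$.

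**Lemma 1 (Cell decomposition).** *Under C1, the following hold.*

*(i) The set $S^J(x)$ is the disjoint union of the cells used by $x$. Moreover, $S^J(x)\subset S^L(x)\subset S(x)$, and $\operatorname{vol}(S(x)\setminus S^j(x))\le C2^{-j}$ for every $j$.*

*(ii) For every $\mathbf j\in\mathcal J$,*

$$\kappa_{\mathbf j}\nu_{\mathbf j}\le C,\qquad \kappa_{\mathbf j}\le Cv^{1-q},\qquad \kappa_{\mathbf j}\sqrt{\nu_{\mathbf j}}\le Cv^{1-q/2}. \tag{8}$$

*(iii) The pair $(S^J(x),S^L(x))$ takes at most $N^C$ values as $x$ varies.*

The exponents in (8) involve neither $n$ nor $M$, because all constraints tilt along the same signal $B\omega$.

### 4.3 Pooled statistic at coarse scales

Map observation $i$ to a vector $X_i$ with one coordinate for each $\mathbf j\in\mathcal J$, regime $k$ and cell $A\in\mathcal C_{\mathbf j}$:

$$X_i(\mathbf j,k,A):=\sqrt{\kappa_{\mathbf j}}\ \mathbf 1\{k_i=k\}\big(Q_k(A)-\mathbf 1\{\omega_i\in A\}\big).$$

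Then $\|X_i\|^2\le2\kappa$, where $\kappa:=\sum_{\mathbf j}\kappa_{\mathbf j}$. With $t:=3/\beta$, define

$$U_s:=\frac1{N(N-1)}\sum_{i\ne i'}\langle X_i,X_{i'}\rangle^s,\qquad s=1,2, \tag{9}$$

$$\hat\theta:=2(U_1)_++\frac{8t\sqrt{2U_2}}N+\frac{128t^2\kappa}{N^2}. \tag{10}$$

Only pairs from the same regime contribute to (9).

**Lemma 2 (Confidence bound for a squared mean).** *For any i.i.d. vectors with $\|X_i\|^2\le2\kappa$, we have $\|\mathbb EX_1\|^2\le\hat\theta$ with probability at least $1-2/t$.*

### 4.4 Regime-wise correction at fine scales

The boundary layer $S(x)\setminus S^J(x)$ is handled within each regime. Set $R(x):=S^L(x)\setminus S^J(x)$ and

$$T:=\sum_kT_k,\qquad T_k:=\sup_x\Big(\frac1N\sum_{i:k_i=k}\big[Q_k(S(x)\setminus S^J(x))-\mathbf 1\{\omega_i\in R(x)\}\big]\Big)_+ . \tag{11}$$

The margin is

$$\hat\delta:=\sqrt{K|\mathcal J|\,\hat\theta}+T+\sqrt{2t/N}. \tag{12}$$

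It requires no knowledge of $\pi$, $\Lambda$ or $\mathrm{err}$.

## 5 Certified contextual dispatch algorithm

**Algorithm 1** Regime-conditional dispatch with a calibrated margin

**Input:** Training data, an independent calibration sample, a risk limit $\epsilon$, and levels $\alpha,\beta$.

**Output:** A dispatch for the observed regime, if (13) is feasible.

*Offline stage*

1. From the training data, fix the regimes and the reference laws $Q_k$. For the model of [1], evaluate the softmax weights at one representative context per regime.
2. Compute $\hat\delta$ from the calibration sample by (12).

*Online stage*

3. Observe the regime $k$.
4. Minimize the operating cost over $x\in\mathcal X$, subject to the following constraint or any safe approximation of it:

$$Q_k(\Xi\setminus S(x))\le\epsilon-\hat\delta/\alpha. \tag{13}$$

By Theorem 1(i), with probability at least $1-\beta$, every decision satisfying (13) has conditional risk at most $\epsilon$, outside one set of regimes of total probability at most $\alpha$. That set is the same for all cost functions, so calibration need not be repeated when prices change.

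A CVaR constraint at level $\epsilon-\hat\delta/\alpha>0$, imposed over any ambiguity set containing $Q_k$, implies (13). The conic program of [1] can therefore be used in Step 4 whenever its ambiguity set contains $Q_k$.

## 6 Conclusion

For a fixed network and under the stated regularity conditions, (3) is the polynomial order of the smallest margin that certifies all dispatch decisions in most regimes. Reaching it requires an accurate reference model, whereas validity does not. System-wide balancing keeps the exponents independent of the number of wind farms, while richer responses make certification harder.

The constants and the logarithmic factor are too large for direct use on realistic networks, and we do not give an efficient method for evaluating (11). Improving these, and obtaining bounds relative to a vanishing risk limit, remain open.

## A Proof of Theorem 1

We use three standard results [14].

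- **Efron–Stein inequality.** A function of $N$ independent variables that changes by at most $2/N$ when one variable changes has variance at most $2/N$.
- **Bernstein maximal inequality.** Let each of $Y_1,\dots,Y_F$ be an average of $N$ i.i.d. centered variables bounded by one, with variance at most $\sigma^2$. Then
$$\mathbb E\max_f|Y_f|\le C\big(\sigma\sqrt{\log(2F)/N}+\log(2F)/N\big).$$
- **Vapnik–Chervonenkis inequality.** Over intersections of $M$ halfspaces in $\mathbb R^n$, the empirical law of $N$ i.i.d. points has expected uniform error at most $C/\sqrt N$.

### A.1 Proof of Lemma 1

**Step 1: Decomposition.** The maximal cubes of level at most $J$ are disjoint, and their union is $H_m^J(x)$. Intersecting over $m$ gives the first claim. The inclusions follow because dyadic cubes are nested.

A point of the box in $H_m(x)\setminus H_m^j(x)$ lies in a level-$j$ cube that is not contained in $H_m(x)$. It is therefore within $C2^{-j}$ of the bounding hyperplane. Since $\Pi_m$ is onto, the preimage of this neighborhood is a slab of width at most $C2^{-j}$. Summing its volume in $\Xi$ over $m$ proves (i).

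**Step 2: Counting cells.** There are at most $C$ cubes of level zero. A maximal cube of level $j\ge1$ lies within $C2^{-j}$ of the bounding hyperplane. This has two consequences.

(a) There are at most $C2^{j(q_m-1)}$ maximal cubes of level $j$.

(b) For a line-type constraint, at most $C$ of them lie above any given level-$j$ cube of the signal space $\mathbb R^r$. Indeed, the hyperplane is the graph of $s\mapsto b_m(x)-c_m(x)^\top s$, whose slope is bounded.

Fix $\mathbf j$, and let $m^*$ attain $j^*:=\max_mj_m$. To specify a used cell, first choose $D_{m^*}$. By (a), there are at most $C2^{j^*(q_{m^*}-1)}$ choices.

This choice fixes the level-$j^*$ cube containing $B\omega$, and hence all its ancestors. Because the cell is nonempty, every reserve-type $D_m$ is then determined. By (b), at most $C$ choices remain for each line-type $D_m$. In addition, every cell lies in $\Xi\cap\Pi_{m^*}^{-1}D_{m^*}$. Thus

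$$\kappa_{\mathbf j}\le C2^{j^*(q_{m^*}-1)},\qquad \nu_{\mathbf j}\le C2^{-j^*q_{m^*}}.$$

Since $2^{j^*}\le2/v$ and $q\ge\max\{2,q_{m^*}\}$, this gives (8).

**Step 3: Counting safe sets.** A cube lies in $H_m(x)$ exactly when all vertices of its closure do. Hence $H_m^J(x)$ and $H_m^L(x)$ are determined by the level-$L$ vertices in $H_m(x)$. There are $F\le CN^{q_m}$ level-$L$ vertices, and halfspaces cut out at most $(F+1)^{q_m+1}$ subsets of them. Taking the product over $m$ proves (iii). □

### A.2 Proof of Lemma 2

Write

$$\mu:=\mathbb EX_1,\qquad\theta:=\|\mu\|^2,\qquad H:=\mathbb E\langle X_1,X_2\rangle^2=\|\mathbb EX_1X_1^\top\|_F^2,\qquad s:=\sqrt H/N.$$

Then $\mathbb EU_1=\theta$ and $\mathbb E\langle X_1,\mu\rangle^2\le\theta\sqrt H$. The variance formula for a U-statistic gives

$$\operatorname{Var}U_1\le\frac4N\mathbb E\langle X_1,\mu\rangle^2+\frac{2H}{N(N-1)}\le4\theta s+4s^2. \tag{14}$$

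By Chebyshev's inequality, with probability at least $1-1/t$,

$$\theta-U_1\le2\sqrt{t\theta s}+2\sqrt t\,s\le\theta/2+4ts,$$

and therefore

$$\theta\le2U_1+8t\sqrt H/N. \tag{15}$$

Apply (15) to the matrices $X_iX_i^\top$ with the Frobenius inner product. Since $\mathbb E\langle X_1,X_2\rangle^4\le4\kappa^2H$, with probability at least $1-1/t$,

$$H\le2U_2+16t\kappa\sqrt H/N.$$

This implies $\sqrt H\le\sqrt{2U_2}+16t\kappa/N$. Substituting into (15) proves the lemma. □

### A.3 Validity

Condition on the reference laws. Set $\Delta_k:=Q_k-P_k$ and

$$\|\Delta_k\|_{\mathbf j}^2:=\sum_{A\in\mathcal C_{\mathbf j}}\Delta_k(A)^2,\qquad\Theta_{\mathbf j}:=\sum_k\pi_k^2\|\Delta_k\|_{\mathbf j}^2.$$

Then $\theta=\|\mathbb EX_1\|^2=\sum_{\mathbf j}\kappa_{\mathbf j}\Theta_{\mathbf j}$, and

$$V_k(x)-Q_k(\Xi\setminus S(x))=\Delta_k(S^J(x))+\Delta_k(S(x)\setminus S^J(x)).$$

For the first term, Lemma 1(i) and two applications of the Cauchy–Schwarz inequality give

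$$\sum_k\pi_k\sup_x|\Delta_k(S^J(x))|\le\sum_{k,\mathbf j}\pi_k\sqrt{\kappa_{\mathbf j}}\,\|\Delta_k\|_{\mathbf j}\le\sqrt{K|\mathcal J|\theta}.$$

By Lemma 2, $\theta\le\hat\theta$ except with probability $2/t$.

For the second term, Jensen's inequality and $R(x)\subset S(x)\setminus S^J(x)$ give

$$\mathbb ET\ge\sum_k\pi_k\sup_x\big(\Delta_k(S(x)\setminus S^J(x))\big)_+ .$$

Changing one observation changes $T$ by at most $2/N$. The Efron–Stein and Chebyshev inequalities therefore give $\mathbb ET\le T+\sqrt{2t/N}$, except with probability $1/t$.

Since $3/t=\beta$, this proves (5). Markov's inequality over the regimes then gives (1).

### A.4 Size of the margin

**Step 1: Relations between the scales.** If $K^{q+1}\le N^q$, then $v=K^{-1/q}\ge K/N$ and $\eta=\sqrt{vK/N}$. Otherwise $v=\eta=(K/N^2)^{1/(q+2)}$. In both cases,

$$\eta^2=v^{1-q/2}\frac{\sqrt K}N,\qquad\eta\le v,\qquad v^{-q/2}\le\min\Big\{\sqrt K,\frac N{\sqrt K}\Big\}. \tag{16}$$

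Consequently,

$$v^{1-q}\max\{1/N,\ K/N^2\}\le\eta^2. \tag{17}$$

In particular, $\eta\ge N^{-1/2}$.

**Step 2: The pooled term.** First condition on the reference. By (14), $\mathbb E(U_1)_+\le2\theta+2s$. Also $\mathbb E\sqrt{U_2}\le\sqrt H$. Hence

$$\mathbb E\hat\theta\le C\big(\theta+\sqrt H/N+\kappa/N^2\big).$$

Fix $\mathbf j$ and $k$. Let $e,e'$ be the cell indicator vectors of two independent draws from $P_k$, and let $f:=(Q_k(A))_{A\in\mathcal C_{\mathbf j}}$. Every cell has $P_k$-mass at most $\Lambda\nu_{\mathbf j}$, so

$$\mathbb E\langle e,e'\rangle^2\le\Lambda\nu_{\mathbf j},\qquad\mathbb E\langle e,f\rangle^2\le\Lambda\nu_{\mathbf j},\qquad\|f\|^4\le\|f\|^2\le2\Lambda\nu_{\mathbf j}+2\|\Delta_k\|_{\mathbf j}^2 .$$

It follows that $\mathbb E\langle f-e,f-e'\rangle^2\le C(\nu_{\mathbf j}+\|\Delta_k\|_{\mathbf j}^2)$.

Two observations both fall in regime $k$ with probability $\pi_k^2$, and $\sum_k\pi_k^2\le\Lambda/K$. Minkowski's inequality over $\mathbf j$ thus gives

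$$\sqrt H\le C\sum_{\mathbf j}\kappa_{\mathbf j}\Big(\sqrt{\nu_{\mathbf j}/K}+\sqrt{\Theta_{\mathbf j}}\Big).$$

Using $\sqrt{\Theta_{\mathbf j}}/N\le\Theta_{\mathbf j}+N^{-2}$, we obtain

$$K\,\mathbb E\hat\theta\le C\sum_{\mathbf j}\Big(K\kappa_{\mathbf j}\Theta_{\mathbf j}+\kappa_{\mathbf j}\sqrt{\nu_{\mathbf j}}\,\frac{\sqrt K}N+\kappa_{\mathbf j}\frac K{N^2}\Big).$$

By (8), (16) and (17), the last two terms in each summand are at most $C\eta^2$.

Now average over the reference. Each component satisfies $\mathbb E\|\hat G_l-G_l\|_{\mathbf j}^2\le\Lambda/N$. Convexity of the squared norm and the Cauchy–Schwarz inequality on each cell give

$$\mathbb E\|\Delta_k\|_{\mathbf j}^2\le2\nu_{\mathbf j}\|\bar p_k-p_k\|_{L^2}^2+2\Lambda/N.$$

Since $K\pi_k\le\Lambda$, (8) and (17) imply $K\kappa_{\mathbf j}\mathbb E\Theta_{\mathbf j}\le C(\mathrm{err}^2+\eta^2)$. Therefore

$$\mathbb E\sqrt{K|\mathcal J|\hat\theta}\le C|\mathcal J|(\eta+\mathrm{err}). \tag{18}$$

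**Step 3: Uniform error of the reference.** Define

$$d_k:=\sup_x|\Delta_k(S(x))|+\sup_x|\Delta_k(S^J(x))|.$$

The bias contributes at most $2\|\bar p_k-p_k\|_{L^1}$. For each empirical component, apply the Vapnik–Chervonenkis inequality to the sets $S(x)$, and the maximal inequality to the at most $N^C$ sets $S^J(x)$. Since $\eta\ge N^{-1/2}$,

$$\sum_k\pi_k\mathbb Ed_k\le C(\mathrm{err}+\eta\log N). \tag{19}$$

**Step 4: The boundary term.** Let $\hat\pi_k$ be the sample frequency of regime $k$. Lemma 1(i) gives $P_k(S(x)\setminus S^L(x))\le C/N$. Hence $T_k\le\hat\pi_k(d_k+C/N)+Z_k$, where

$$Z_k:=\max_x\Big(\frac1N\sum_{i=1}^N\mathbf 1\{k_i=k\}\big[P_k(R(x))-\mathbf 1\{\omega_i\in R(x)\}\big]\Big)_+ .$$

We have $P_k(R(x))\le Cv$, so $\sum_kZ_k\le Cv$. When $K^{q+1}>N^q$, this bound is $C\eta$.

When $K^{q+1}\le N^q$, note that the summands in $Z_k$ are centered, with variance at most $C\pi_kv$. Lemma 1(iii), the maximal inequality and $\sum_k\sqrt{\pi_k}\le\sqrt K$ give

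$$\sum_k\mathbb EZ_k\le C\Big(\sqrt{\frac{vK\log N}N}+\frac{K\log N}N\Big)\le C\eta\log N,$$

where the last step uses $K/N\le v$.

Since $\hat\pi_k$ and $d_k$ are independent, (19) yields $\mathbb ET\le C(\mathrm{err}+\eta\log N)$ in both cases. Combine this with (18) and $|\mathcal J|\le C(\log N)^M$ to bound $\mathbb E\hat\delta$. Finally, $\mathcal E\le\hat\delta/\alpha+\sum_k\pi_kd_k$, which proves (6). □

## B Proof of Theorem 2

We use a slightly more general setting, which also serves Proposition 1. The observed context $z$ determines one of $K$ equiprobable regimes $k(z)$. A function $\tau(z)\in[0,1]$ satisfies $\Pr\{\tau(z)=1\}\ge3/4$. For Theorem 2, take $z=k$ and $\tau\equiv1$.

**Step 1: Local coordinates.** Take $m$ from Assumption 1, and put $p:=q_m-1$ and

$$y:=(a_m+B^\top c^\circ)^\top(\omega-\omega^\circ).$$

Choose $p$ linear forms $u=(u_1,\dots,u_p)$ in $B(\omega-\omega^\circ)$ that are linearly independent together with $y$. Complete $(u,y)$ to a coordinate system, and rescale it so that $D:=[-1,1]^n\subset\mathcal U$. All integrals below use these coordinates. The conditional densities of $P^\circ$ are at least a constant $\lambda>0$ on $D$.

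By Assumption 1, there is $\bar\vartheta\in(0,1/n]$ with the following property. For every $\vartheta=(\vartheta_0,\vartheta_*)\in\mathbb R^{1+p}$ with $\|\vartheta\|_\infty\le\bar\vartheta$, some decision $x$ satisfies

$$S(x)\cap D=\{y\le\vartheta_0+\vartheta_*^\top u\}\cap D. \tag{20}$$

**Step 2: Perturbations along hyperplanes.** Let $\zeta\ne0$ be smooth with compact support in $(-1,1)$, scaled so that $\psi:=\zeta^{(n+1)}$ satisfies $|\psi|\le1$. Let $\chi\ne0$ be smooth with compact support in $(-1,1)^p$ and $0\le\chi\le1$. If $p=0$, take $\chi=1$. For $w\le\bar\vartheta/2$ and $\|\vartheta\|_\infty\le\bar\vartheta/2$, define

$$\varphi_\vartheta(\omega):=\mathbf 1_D(\omega)\,\chi(u)\,\psi\Big(\frac{y-\vartheta_0-\vartheta_*^\top u}{w}\Big).$$

For $u\in[-1,1]^p$, the last factor is supported in $|y|\le1$. Hence $\int\varphi_\vartheta=0$ and $\|\varphi_\vartheta\|_{L^1}\le Cw$.

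For each regime, independently draw a uniform sign $\sigma_k$ and a parameter $\vartheta^k$ uniform on $[-\bar\vartheta/2,\bar\vartheta/2]^{1+p}$. For $0<\gamma\le\lambda$, define an *alternative* by keeping the law of $z$ and adding

$$\gamma\,\tau(z)\,\sigma_{k(z)}\,\varphi_{\vartheta^{k(z)}}$$

to the conditional density of $P^\circ$. This is a probability law.

The integral of $\varphi_\vartheta$ over $\{y\le\vartheta_0+ws+\vartheta_*^\top u\}$ is a positive constant times $w\zeta^{(n)}(s)$. The function $\zeta^{(n)}$ is nonzero and has integral zero, so it takes both signs on $(-1,1)$. By (20), there is $c_1>0$ such that every alternative satisfies

$$\sup_x\big(V_z(x)-V_z^\circ(x)\big)\ge c_1\gamma w\qquad\text{whenever }\tau(z)=1, \tag{21}$$

where $V^\circ_z$ denotes the risk under $P^\circ$.

**Step 3: Near orthogonality.** Let $\xi=(\xi_0,\xi_*):=\vartheta-\tilde\vartheta$ and $\rho(s):=\int\psi(s')\psi(s'+s)\,ds'$. Integrating out all coordinates except $u$ gives

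$$\langle\varphi_\vartheta,\varphi_{\tilde\vartheta}\rangle=2^{n-p-1}w\int\chi(u)^2\rho\Big(\frac{\xi_0+\xi_*^\top u}w\Big)du .$$

This is at most $Cw$ in absolute value. It vanishes unless $|\xi_0|\le p\|\xi_*\|_\infty+2w$, because $\rho$ is supported in $[-2,2]$.

The function $\rho$ is the derivative of order $n+1$ of the bounded function $s\mapsto\int\psi(s')\zeta(s'+s)\,ds'$. If $\xi_*\ne0$, integrate by parts $n+1$ times in the coordinate where $\xi_*$ is largest in absolute value. This gives the bound $Cw(w/\|\xi_*\|_\infty)^{n+1}$. Together, these estimates show that

$$|\langle\varphi_\vartheta,\varphi_{\tilde\vartheta}\rangle|\le Cw\,(1+\|\xi\|_\infty/w)^{-(n+1)}.$$

For independent uniform parameters, $\xi$ has a bounded density on $\mathbb R^{q_m}$. Since $q_m\le n$,

$$\mathbb E\langle\varphi_\vartheta,\varphi_{\tilde\vartheta}\rangle^2\le Cw^{q_m+2}. \tag{22}$$

**Step 4: Indistinguishability.** Split each conditional law of $P^\circ$ into the part with density $\lambda\mathbf 1_D$ and the remainder. An alternative changes only the first part. Reveal with each observation a bit $I$ indicating whether it came from that part. This can only increase total variation distances.

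The likelihood ratio of one augmented observation is

$$1+I\lambda^{-1}\gamma\,\tau(z)\,\sigma_{k(z)}\varphi_{\vartheta^{k(z)}}(\omega).$$

Let $\mathrm{Div}$ be the chi-square divergence of the mixture of the alternative augmented sample laws from the augmented sample law under $P^\circ$. Put $\bar\tau_k:=\mathbb E[\tau(z)^2\mid k(z)=k]\le1$. With tildes denoting independent copies,

$$\begin{aligned}
1+\mathrm{Div}&=\mathbb E\Big(1+\frac{\gamma^2}{\lambda K}\sum_k\bar\tau_k\sigma_k\tilde\sigma_k\langle\varphi_{\vartheta^k},\varphi_{\tilde\vartheta^k}\rangle\Big)^N\\
&\le\Big[\mathbb E\cosh\Big(\frac{N\gamma^2}{\lambda K}\langle\varphi_\vartheta,\varphi_{\tilde\vartheta}\rangle\Big)\Big]^K .
\end{aligned}$$

The inequality uses $1+s\le e^s$ and independence across regimes. The base of the $N$th power is nonnegative, because it is the expectation of a product of likelihood ratios.

If $N\gamma^2w/K$ is at most a sufficiently small constant, the argument of $\cosh$ lies in $[-1,1]$, where $\cosh s\le1+s^2$. Then (22) gives

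$$1+\mathrm{Div}\le\exp\big(CN^2\gamma^4w^{q_m+2}/K\big). \tag{23}$$

**Step 5: Choice of parameters.** Let $c_0\in(0,\lambda]$ be a small constant. If $q_m=q$, take $w=\bar\vartheta v/2$ and $\gamma=c_0\eta/v$. By (16),

$$\gamma\le c_0,\qquad\frac{N\gamma^2w}K\le c_0^2\frac{v^{-q/2}}{\sqrt K}\le c_0^2,\qquad\frac{N^2\gamma^4w^{q_m+2}}K\le c_0^4 .$$

The only other case is $q_m=1$ and $q=2$. There, take $w=\bar\vartheta/2$ and $\gamma=c_0\eta$. Since $\eta^4=K/N^2$, the three quantities are again at most $c_0$, $c_0^2$ and $c_0^4$.

In both cases $\gamma w=c_0\bar\vartheta\eta/2$. For small $c_0$, (23) gives $\mathrm{Div}\le1/4$. The total variation distance is then at most $\frac12\sqrt{\mathrm{Div}}\le1/4$.

**Step 6: Conclusion.** Let $\mathcal E^\circ$ be the excess of the certificate measured against $P^\circ$. It is a function of the sample and of the certificate's randomization.

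Under each alternative, validity and (21) imply that, with probability at least $1-\beta\ge1/2$,

$$\mathcal E^\circ\ge(3/4-\alpha)c_1\gamma w\ge c_1\gamma w/4 .$$

The same holds under the mixture. By Step 5, this event has probability at least $1/4$ under $P^\circ$. Hence $\mathbb E_{P^\circ}\mathcal E\ge c\eta$. □

**Proof of Remark 1.** Perturb only regime $k$, with $\sigma_k=1$, $\vartheta^k=0$, $w=\bar\vartheta/2$ and $\gamma=c_0\min\{1,\sqrt{K/N}\}$. As in Step 4,

$$1+\mathrm{Div}\le(1+C\gamma^2/K)^N\le5/4$$

for small $c_0$. When $\alpha=0$, this regime cannot be excused. Thus $\sup_x(\hat V_k(x)-V_k^\circ(x))\ge c_1\gamma w$ with probability at least $1/2$ under the alternative, and at least $1/4$ under $P^\circ$. Averaging over $k$ proves the claim. □

## C Proof of Proposition 1

**Step 1: The grid.** The two terms defining $h_N$ are the solutions of

$$h=\big(h^{-d(1-1/q)}/N\big)^{1/2}\qquad\text{and}\qquad h=\big(h^{-d}/N^2\big)^{1/(q+2)}.$$

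Both right-hand sides decrease in $h$, so $\eta_q(h_N^{-d},N)=h_N$. The side $h$ of a grid cube lies in $[h_N,2h_N]$, and $K\le h_N^{-d}\le N^2$. Hence $ch_N\le\eta_q(K,N)\le h_N$.

**Step 2: Upper bound.** For a regime of positive probability, $V_k(x)$ is an average of $V_z(x)$ over its cube. Therefore, for almost every $z$ and all $x$,

$$|V_z(x)-V_{k(z)}(x)|\le2L_0h_N.$$

Theorem 1(i) now gives validity. The excess is at most the regime-level excess plus $4L_0h_N$, so Theorem 1(ii) completes the proof of (i).

**Step 3: Lower bound.** Let $\partial$ be the union of the boundaries of the grid cubes. Apply Appendix B with

$$\tau(z):=\min\{1,\ 8d\operatorname{dist}_\infty(z,\partial)/h\}.$$

Then $\Pr\{\tau=1\}=(1-1/(4d))^d\ge3/4$.

For fixed $x$, an alternative changes $V_z^\circ(x)$ by $\tau(z)$ times a number that is constant on each cube and at most $C\gamma w$ in absolute value. Since $\tau$ vanishes on $\partial$, this change is Lipschitz on $[0,1]^d$ with constant at most $C\gamma w/h\le Cc_0$.

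For small $c_0$, every alternative therefore belongs to $\mathcal L(L_0)$. Step 6 of Appendix B gives $\mathbb E_{P^\circ}\mathcal E\ge c\,\eta_q(K,N)$, and Step 1 above completes the proof of (ii). □
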